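# LeJEPA Chooses Its Own Dimension: Exact Collapse and a Sharp Rank Law

Claude

*Autonomous unpublished manuscript*

## Abstract

LeJEPA pairs a prediction loss with SIGReg, a penalty meant to spread embeddings isotropically over all $K$ output coordinates. We ask how many dimensions its minimizers use. We analyze the expected training loss with its finite batch, its finite quadrature and no output normalization. First, at any stationary point of any network with a linear last layer, the rank is at most the number of eigenfunctions of the view operator that are predictable beyond an explicit threshold. Second, we determine the order of the rank. For $d$-dimensional data, batch size $N$, small weight $\lambda$ and sufficiently weak augmentations of size $\sigma$, every wide global minimizer over unconstrained encoders has rank of order
$$(\lambda N/\sigma^2)^{d/(d+2)},$$
independently of $K$. We prove this for all $d<4$, and for every $d$ when the data are homogeneous. The effective rank obeys the same law for every $d$ without symmetry. Third, the optimal loss above its finite-batch floor scales as $\lambda^{2/(d+2)}$.

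## 1 Introduction

Joint-embedding methods must keep their embeddings from collapsing to a point or to a subspace. LeJEPA (Balestriero and LeCun, 2025) addresses both failures by testing random one-dimensional projections against a standard Gaussian. By the Cramér–Wold theorem, only the isotropic Gaussian passes every such test exactly.

Training, however, trades this test against prediction. An extra direction lowers SIGReg, but it must carry a feature that is harder to predict than those already in use. *At what dimension does this trade stop, and what happens to the remaining directions?* We show that it stops at a dimension set by the data and by $\lambda N$, and that the remaining directions have variance exactly zero.

**Contribution 1: Collapse is exact, for any architecture with a linear last layer.** At a stationary point, every output direction is either predictable beyond an explicit threshold or identically zero (Section 3).

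**Contribution 2: One scale controls the loss and the rank.** We define a resolution cost for an arbitrary view distribution. It bounds the optimal loss, and it bounds the rank of bounded local minima from both sides (Section 4).

**Contribution 3: A sharp rank law.** For $d$-dimensional data we obtain the exponent $d/(d+2)$ for the rank and $2/(d+2)$ for the loss (Section 5).

## 2 Background and Notations

### 2.1 Notations and Definitions

**Data.** Views lie in a finite set $\mathcal X$, whose size enters none of our constants. Each source yields $V\ge2$ conditionally i.i.d. views, with marginal law $\mu>0$. We write $X,X'$ for two views of one source and $Y$ for an independent view. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$, summed over coordinates for vector-valued maps.

Let $Tg(x)=\mathbb E[g(X')\mid X=x]$ and $L=I-T$. Then $0\preceq L\preceq I$ and $\langle g,Lg\rangle=\frac12\mathbb E|g(X)-g(X')|^2$. Let $(\ell_j,v_j)$ be orthonormal eigenpairs of $L$, and put
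$$n(\tau)=\#\{j:\ell_j\le\tau\}.$$

**Quadrature.** SIGReg integrates over finitely many knots. We drop $t=0$, which contributes nothing, and merge $\pm t$. This leaves a positive measure $w$ on knots $0<t_1<\dots<t_J$, and we assume $J\ge2$. The published algorithm has $J=8$. We write
$$s=t^2/2,\qquad \psi=e^{-s},\qquad m_j=\textstyle\int t^j\,dw .$$

**Loss.** For an encoder $f:\mathcal X\to\mathbb R^K$ with $K\ge2$ and a batch size $N\ge2$, the expected LeJEPA loss is
$$\mathcal L=\frac{1-\lambda}{KV}\,\mathbb E\sum_{v=1}^V|f(X_v)-\bar f|^2+\lambda N\,\mathbb E\int\Big|\frac1N\sum_{j=1}^Ne^{ita\cdot f(Y_j)}-\psi\Big|^2dw .$$
Here $\bar f$ is the mean over the $V$ views, the $Y_j$ are independent views, and $a$ is uniform on the unit sphere.

Set $u=f/\sqrt K$, $\nu=N/(N-1)$ and $\gamma=(1-\lambda)(1-1/V)$. Let $\varphi_u=\mathbb E_Xe^{it\sqrt K a\cdot u(X)}$. Expanding the square gives $\mathcal L=\gamma F(u)+\lambda\int(1-\nu\psi^2)\,dw$, where
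$$F(u)=\langle u,Lu\rangle+\Lambda S(u),\qquad S(u)=\int\mathbb E_a|\varphi_u-\nu\psi|^2dw,\qquad \Lambda=\frac{\lambda(N-1)}\gamma. \tag{1}$$
The prediction term is averaged over coordinates, as in LeJEPA's Algorithm 2. Summing over them replaces $\Lambda$ by $\Lambda/K$.

**Rank.** Let $\Sigma=\mathbb E\,uu^\top$ and $\operatorname{rank}u=\operatorname{rank}\Sigma$. The effective rank is the participation ratio $\operatorname{PR}(u)=(\operatorname{tr}\Sigma)^2/\|\Sigma\|_F^2$, which is at most $\operatorname{rank}u$.

**Constants.** The letters $C,c$ denote positive constants that depend only on $w$ unless stated otherwise. They may change from line to line. In a hypothesis, $C$ is sufficiently large and $c$ sufficiently small. We write $\asymp$ for equality up to such constants.

### 2.2 The Need to Keep SIGReg as a Penalty

Analyses of LeJEPA often replace SIGReg by an exact Gaussian or whitening constraint. Either constraint forces rank $K$, so our question requires the penalized loss (1). This loss is a difference of kernel energies, and it leaves the embedding norms free. Much of our work goes into controlling those norms.

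## 3 Exact Collapse: Every Direction Is Predictable or Empty

Define the threshold
$$\tau_u=\Lambda\Big(\sqrt{m_4S(u)}+6m_2/K\Big).$$
It is computable from the expected SIGReg value, which equals $(N-1)S(u)+\int(1-\nu\psi^2)dw$.

> **Theorem 1 (Exact collapse).** Suppose $B\mapsto F(Bu)$ is stationary at $B=I_K$. Then every read-out $g=\xi\cdot u$, $\xi\in\mathbb R^K$, satisfies
> $$\mathbb E[g(X)g(X')]\ge(1-\tau_u)\,\mathbb E[g(X)^2].$$
> In particular, $\operatorname{rank}u\le n(\tau_u)$. (Proof in B.1.)

The hypothesis holds at every stationary point of $\mathcal L$ for a network ending in an unconstrained affine layer. The conclusion also holds with weight decay on that layer. The bound is informative when $\tau_u<1$, and at a given SIGReg value it does not grow with $K$.

## 4 Resolution: One Scale Controls the Loss and the Rank

Theorem 1 is general but not sharp. From now on we minimize $F$ over all maps $u:\mathcal X\to\mathbb R^K$.

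### 4.1 Soft Partitions Bound the Loss

> **Definition 1 (Resolution).** A *soft partition* is a positive semidefinite kernel $G$ on $\mathcal X$ with entries in $[0,1]$ and unit diagonal. Put
> $$\operatorname{blur}(G)=\max_x\mathbb E[1-G(x,X')\mid X=x],\qquad \operatorname{overlap}(G)=\max_x\mathbb E\,G(x,Y).$$
> The *resolution cost* $\theta$ and the *resolution* $r\le K$ are
> $$\theta=\frac\Lambda K+\min_G\big[\operatorname{blur}(G)+\Lambda\operatorname{overlap}(G)\big],\qquad r=\frac\Lambda\theta .$$

For an ordinary partition, blur is the worst-case probability that a paired view falls in another cell. Overlap is the mass of the largest cell.

A finite batch also leaves a floor in $S$, namely
$$S_0=\min_{y\ge0}\int(e^{-sy}-\nu\psi)^2dw\le m_0/(N-1)^2 .$$

> **Theorem 2 (Optimal loss).** If $N,K\ge C$, then for every $\tau>0$,
> $$c\min\Big(\tau,\frac\Lambda{n(\tau)}\Big)-\frac{C\Lambda}K\le\inf F-\Lambda S_0\le C\theta .$$
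> (Proof in B.2.)

### 4.2 Local Minima Are Flat and Low-Rank

The next theorem is the core of the paper. It assumes nothing about the view distribution.

> **Theorem 3 (Two-sided rank bound).** Let $N,K\ge C$. Let $u$ be a local minimizer of $F$ with $S(u)\le c$ and $\max_x|u(x)|\le R$. Then $\operatorname{tr}\Sigma\ge c$, $\|\Sigma\|_{\rm op}\le C_R/r$, and
> $$\frac r{C_R}\le\operatorname{PR}(u)\le\operatorname{rank}u\le C_R\max_x\sum_{\ell_j\le2\tau_u}\Big(\frac\theta{\theta+\ell_j}\Big)^2v_j(x)^2 .$$
> The constant $C_R$ depends only on $w$ and $R$. (Proof in B.3.)

Theorem 1 counts every eigenvalue up to $\tau_u$. Theorem 3 discounts those above $\theta$, which can be far smaller than $\tau_u$.

### 4.3 Global Minimizers Are Bounded

The finite-batch bias pulls the embeddings toward a sphere. At high resolution, this pull guarantees the hypotheses of Theorem 3.

> **Theorem 4 (Existence and boundedness).** If $N\ge C$ and $r\ge CN^2$, then $F$ has a global minimizer. Every global minimizer satisfies $\max_x|u(x)|\le2$, $S(u)\le C/N^2$ and $\tau_u\le C\Lambda/N$. (Proof in B.4.)

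Call the data *homogeneous* if a group of permutations acts transitively on $\mathcal X$ and preserves the law of $(X,X')$.

> **Theorem 5 (Homogeneous data).** For homogeneous data, under the hypotheses of Theorem 4, every global minimizer has $\operatorname{rank}u\le n(C\theta)$. (Proof in B.5.)

## 5 The Rank Law

### 5.1 Beyond a Critical Width, the Rank Stops Growing

> **Definition 2 ($d$-dimensional data).** The data are *$d$-dimensional at scale $\sigma$*, with constant $A\ge1$, if $\mathcal X$ has a metric for which:
>
> (i) $\operatorname{dist}(X,X')\le\sigma$ almost surely;
>
> (ii) balls of radius $\varepsilon\in[\sigma,1]$ have mass between $\varepsilon^d/A$ and $A\varepsilon^d$;
>
> (iii) $T^i(x,x)/\mu(x)\le A(\sigma^2i)^{-d/2}$ for all $x$ and all integers $1\le i\le\sigma^{-2}$.

These are the usual volume and return-probability bounds for a $d$-dimensional random walk. They require neither symmetry nor a smooth density. One example is a uniform source on a discretized torus, with views jittered uniformly in a box of radius $\sigma/2$. Constants may now also depend on $d$ and $A$.

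> **Theorem 6 (Rank law).** For $d$-dimensional data, let
> $$r_d=(\Lambda/\sigma^2)^{d/(d+2)}.$$
> Assume $N\ge C$, $\Lambda\le cN$ and $\min(K,r_d)\ge CN^2$. Then global minimizers exist, and each satisfies the following.
>
> (a) For every $d$, $\operatorname{PR}(u)\asymp\min(K,r_d)$.
>
> (b) If $d<4$, or if the data are homogeneous, then
> $$\operatorname{rank}u\asymp\min(K,r_d).$$
>
> (c) In the remaining cases, for every $K$, the rank is at most $Cr_d\log(r_d/N)$ if $d=4$, and at most $Cr_d(r_d/N)^{d/2-2}$ if $d>4$.
>
> (d) If $K\ge Cr_d$, then $F(u)-\Lambda S_0\asymp\Lambda/r_d=\Lambda^{2/(d+2)}\sigma^{2d/(d+2)}$.
>
> (Proof in B.6.)

The condition $\Lambda\le cN$ says that $\lambda$ is below a constant, in which case $\Lambda\asymp\lambda N$. For fixed $\lambda$ and $N$, the condition on $r_d$ holds once $\sigma$ is small.

**Isotropy requires a weight that grows with the width.** In this regime, an effective rank proportional to $K$ requires $\lambda N\gtrsim\sigma^2K^{1+2/d}$. At fixed $\lambda$ and $N$, every sufficiently wide minimizer has a singular covariance.

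**Rank and loss are reciprocal.** When (b) and (d) apply, the rank times the excess loss is of order $\lambda N$, whatever $\sigma$ is.

**A fractional power of $\lambda$ appears.** Balestriero and LeCun (2025) found that dividing the training loss by $\lambda^{0.4}$ improves its correlation with accuracy. Part (d) produces a fractional power, equal to $0.4$ at $d=3$. We do not claim that this explains their fit, which used the total loss of trained networks.

### 5.2 Relation to Prior Work

The closest work is Das and Chaudhari (2026). They show that SIGReg barely distinguishes a low-rank Gaussian with the right trace from an isotropic one. They also measure a participation ratio near 40 in a trained 64-dimensional head. Their calculation shows that the penalty tolerates low rank. We prove that the full objective selects it, and we determine the order of the rank.

Kang et al. (2026) prove that optimal linear encoders of fixed width are invertible as the noise vanishes, which parallels our case $K\ll r_d$. They also identify the finite-batch contraction of scale. Klindt et al. (2026) study identifiability under an exact Gaussian constraint. Chen (2026) and Xu (2026) use the finite-batch loss to construct optima that lose a task or retain nuisance. The kernel form of SIGReg appears in Zimmermann et al. (2025).

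For other objectives, dimensional collapse is known in linear models (Jing et al., 2022; Ziyin et al., 2023). A spectral threshold for the rank appears in Arbel et al. (2026). The operator $T$ is that of the augmentation graph of HaoChen et al. (2021).

Several tools are borrowed. Karpukhin and Stern (2022) bound the span of harmonic maps into large spheres by treating their coordinates as eigenfunctions of one Schrödinger operator, and we adopt that viewpoint. We average the Hessian over directions, as Mei et al. (2017) do for low-rank semidefinite programs. We also use discrete forms of the IMS localization formula (Simon, 1983) and of Kato's inequality (Kato, 1972).

## 6 Conclusion

Under weak augmentations, SIGReg prevents complete collapse but not dimensional collapse. The dimension that wide minimizers keep is set by the augmentations and by $\lambda N$.

Our results concern the output on which the loss acts, with identically distributed views. We have not tracked constants or run experiments. The condition $r\ge CN^2$ in Theorems 4–6 exceeds typical practical widths, although Theorems 1–3 do not need it. For $d\ge4$ without homogeneity, we do not know whether the exact rank has the same order as the effective rank.

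---

# Appendix

## A Additional Details on SIGReg

### A.1 The Sliced Kernel

Let $\Omega_K(y)=\mathbb E\cos(ya_1)=\sum_j(-y^2/4)^j/(j!\,(K/2)_j)$, where $(\cdot)_j$ is the rising factorial. Comparing coefficients gives
$$\Omega_K'=-\tfrac yK\Omega_{K+2},\qquad \Omega_K-\Omega_{K+2}=\tfrac yK\Omega_{K+2}'.$$
Define
$$k_t(z)=\Omega_K(t\sqrt K|z|),\qquad \tilde k_t(z)=\Omega_{K+2}(t\sqrt K|z|),\qquad e_t(z)=e^{-s|z|^2}.$$
All three are positive definite functions on $\mathbb R^K$ and are bounded by one. Moreover $\nabla k_t=-t^2\tilde k_t\,z$ and $\Delta k_t=-Kt^2k_t$. We claim that, uniformly in $z$,
$$|k_t-\tilde k_t|\le2/K,\qquad |k_t-e_t|\le2/K. \tag{2}$$

To see this, let $p$ be the density of one coordinate on the sphere $\mathbb S^{K+1}$. It is even, unimodal and zero at $\pm1$. Integration by parts gives $y\Omega_{K+2}'(y)=-\int(xp(x))'\cos(yx)dx$, and $\int|(xp)'|\le\int p+\int|xp'|=2$. This proves the first bound. It follows that $h(y)=\Omega_K(\sqrt Ky)$ satisfies $|h'+yh|\le2y/K$ for $y\ge0$. Integrating $(e^{y^2/2}h)'$ proves the second.

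In kernel form,
$$S(u)=\int\big[\mathbb E\,k_t(u(X)-u(Y))-2\nu\psi\,\mathbb E\,k_t(u(X))+\nu^2\psi^2\big]dw. \tag{3}$$
Differentiating (3) shows that the $L^2(\mu)$-gradient of $F$ is $2Qu$. Here $Q=H+W$ acts on each coordinate, $H=L+q$, and
$$q(x)=\Lambda\int t^2\big[\nu\psi\,\tilde k_t(u(x))-\mathbb E\,\tilde k_t(u(x)-u(Y))\big]dw,$$
$$Wg(x)=\Lambda\int t^2\,\mathbb E\big[\tilde k_t(u(x)-u(Y))g(Y)\big]dw .$$
The operator $W$ is positive semidefinite, and its kernel is bounded by $m_2\Lambda$.

Finally, write $M_j(t)=\mathbb E[e_t(u)u^{\otimes j}]$. Expanding the last factor of $e_t(z-z')=e_t(z)e_t(z')e^{t^2z\cdot z'}$ gives, for any scalar function $g$,
$$\mathbb E\big[e_t(u(X)-u(Y))g(X)g(Y)\big]=\sum_{j\ge0}\frac{t^{2j}}{j!}\big|\mathbb E[e_t(u)\,g\,u^{\otimes j}]\big|^2. \tag{4}$$

### A.2 The Radial Force Changes Sign Once

> **Lemma 1 (One sign change).** For a bounded random variable $\rho\ge0$, put $\delta=\mathbb Ee^{-s\rho}-\nu\psi$ and $b(y)=-\int t^2\delta\,e^{-sy}dw$. There is $s_0\in[0,t_J^2/2]$ such that $e^{s_0y}b(y)$ is nondecreasing on $\mathbb R$.

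*Proof.* The function $e^s\delta=\mathbb Ee^{s(1-\rho)}-\nu$ is convex in $s$ and negative at $s=0$. So there is such an $s_0$ with $(s-s_0)\delta\ge0$ at every knot. Then
$$\big(e^{s_0y}b(y)\big)'=\int t^2(s-s_0)\,\delta\,e^{(s_0-s)y}dw\ge0.\qquad\square \tag{5}$$

From now on $N\ge C$. Let $\rho_N$ attain $S_0$. We have $\rho_N\le1$, because the integrand defining $S_0$ increases with $y$ for $y\ge1$. Put
$$\psi_N=e^{-s\rho_N},\qquad\delta_N=\psi_N-\nu\psi,\qquad P(y)=\int\delta_N(e^{-sy}-\psi_N)\,dw .$$
The bound on $S_0$ gives $|\delta_N|\le C/N$ at each knot. Hence $\rho_N=1-O(1/N)$ is positive, and $P(\rho_N)=P'(\rho_N)=0$.

> **Lemma 2 (Finite-batch confinement).** $P'(y)(y-\rho_N)\ge0$ on $\mathbb R$, and $P'(y)(y-\rho_N)\ge c(y-\rho_N)^2/N$ on $[-1,9]$. Hence $P\ge0$, and $P(y)\ge c(y-\rho_N)^2/N$ on $[-1,9]$.

*Proof.* For the constant $\rho=\rho_N$, the function $b$ of Lemma 1 is $2P'$. Since $P'(\rho_N)=0$, the factor $e^{s(1-\rho_N)}-\nu$ of $\delta_N$ vanishes at some $s_0\in[t_1^2/2,t_J^2/2]$. Thus $1-\rho_N=(\log\nu)/s_0\ge c/N$, and $(s-s_0)\delta_N\ge c(s-s_0)^2/N$ at each knot. Because $J\ge2$, the derivative (5) is at least $c/N$ on $[-1,9]$. It is nonnegative everywhere. Integrate from $\rho_N$. $\square$

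### A.3 What a Small Penalty Implies

Write $\varphi_u-\nu\psi=(\varphi_u-\psi_N)+\delta_N$ and expand. This gives
$$S(u)=S_0+2\,\mathbb EP_K(u)+D(u), \tag{6}$$
where
$$P_K(z)=\int\delta_N(k_t(z)-\psi_N)dw,\qquad D(u)=\int\mathbb E_a|\varphi_u-\psi_N|^2dw .$$
By (2), $P_K(z)=P(|z|^2)+O(1/(NK))$. Now write $D$ in the form (3), replace $k_t$ by $e_t$, and apply (4) with $g=1$. Since $P\ge0$, at every knot
$$S(u)-S_0+C/K\ge c\big[(M_0(t)-\psi_N)^2+\|M_2(t)\|_F^2\big]. \tag{7}$$

> **Lemma 3 (Mass at moderate norm).** There are constants $0<\rho_-<\rho_+$ with the following property. If $N,K\ge C$ and $S(u)\le c$, then $\mu\{\rho_-\le|u|^2\le\rho_+\}\ge c$. Moreover, for all $\tau>0$,
> $$c\le\sqrt{n(\tau)}\,\|M_2(t_1)\|_F+\langle u,Lu\rangle/\tau. \tag{8}$$

*Proof.* By (7), $M_0(t)$ is close to $\psi(t)$, so $\mathbb E[e_{t_1}(u)-e_{t_2}(u)]\ge\frac12(\psi(t_1)-\psi(t_2))$. The integrand lies in $[0,1]$ and tends to zero as $|u|\to0$ and as $|u|\to\infty$. This proves the first claim, and hence $\operatorname{tr}M_2(t_1)\ge c$.

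Let $\hat u=e^{-t_1^2|u|^2/4}u$. This is a 1-Lipschitz function of $u$, so $\langle\hat u,L\hat u\rangle\le\langle u,Lu\rangle$. With $\hat u_j=\mathbb E[v_j\hat u]$, we have $M_2(t_1)=\sum_j\hat u_j\hat u_j^\top$. The terms with $\ell_j\le\tau$ sum to a matrix of rank at most $n(\tau)$ lying between $0$ and $M_2(t_1)$. Its trace is at most $\sqrt{n(\tau)}\|M_2(t_1)\|_F$. The other terms have total trace at most $\langle\hat u,L\hat u\rangle/\tau$. $\square$

## B Proofs

### B.1 Proof of Theorem 1

By (2), replacing $\tilde k_t$ with $k_t$ changes $q$ by at most $6m_2\Lambda/K$. Also,
$$\nu\psi k_t(z)-\mathbb Ek_t(z-u(Y))=\mathbb E_a\big[e^{it\sqrt Ka\cdot z}(\nu\psi-\overline{\varphi_u})\big].$$
Cauchy–Schwarz in $a$ and $t$ therefore gives, for every $u$,
$$\max_x|q(x)|\le\tau_u. \tag{9}$$

The derivative of $F(Bu)$ along $B=I+\varepsilon\xi\xi^\top$ is $2\langle g,Qg\rangle$. It is zero by hypothesis, or nonpositive if the last layer carries weight decay. Since $W\succeq0$,
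$$\langle g,Lg\rangle\le-\langle g,qg\rangle\le\tau_u\|g\|^2 .$$
The read-outs form a space of dimension $\operatorname{rank}u$. The min–max principle gives $\operatorname{rank}u\le n(\tau_u)$. $\square$

### B.2 Proof of Theorem 2

**Upper bound.** Let $G$ attain the minimum in Definition 1. Take the coordinates of $\sqrt Ku$ to be independent centered Gaussian processes with covariance $\rho_NG$. Averaged over this choice, $\langle u,Lu\rangle$ is at most $\operatorname{blur}(G)$.

For each $a$, the process $\sqrt Ka\cdot u$ also has covariance $\rho_NG$. So $\varphi_u$ has mean $\psi_N$ and variance
$$\mathbb Ee^{-t^2\rho_N(1-G(X,Y))}-e^{-t^2\rho_N}\le\mathbb EG(X,Y), \tag{10}$$
by convexity in $G\in[0,1]$. The mean of $F(u)$ is thus at most $\Lambda S_0+\operatorname{blur}(G)+m_0\Lambda\operatorname{overlap}(G)$.

**Lower bound.** If $S(u)$ exceeds the constant in Lemma 3, then $F(u)-\Lambda S_0\ge c\Lambda$, which suffices because $n(\tau)\ge1$. Otherwise (8) holds, and (7) gives
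$$F(u)-\Lambda S_0+C\Lambda/K\ge\langle u,Lu\rangle+c\Lambda\|M_2(t_1)\|_F^2. \tag{11}$$
One of the two terms in (8) is at least $c/2$, and the claim follows. $\square$

### B.3 Proof of Theorem 3

Constants here may depend on $R$. Stationarity gives $Qu=0$. Write $\rho=|u|^2$, and let $q_-=\max(-q,0)$.

**Step 1: $Q$ is almost nonnegative.** Fix a scalar function $g$. Add $\varepsilon g$ to one coordinate of $u$, take half the second derivative of $F$, and average over the $K$ coordinates. Since $\Delta k_t=-Kt^2k_t$, local minimality gives
$$0\le\langle g,Lg\rangle+\Lambda\int t^2\,\mathbb E\Big[\nu\psi\,k_t(u(X))g(X)^2-\tfrac12k_t(u(X)-u(Y))\big(g(X)-g(Y)\big)^2\Big]dw .$$
With $\tilde k_t$ in place of $k_t$, the right side equals $\langle g,Qg\rangle$. By (2), $Q\succeq-6m_2\Lambda/K$.

**Step 2: $H$ is almost nonnegative.** Write the optimal soft partition as $G(x,y)=\sum_i\chi_i(x)\chi_i(y)$, so that $\sum_i\chi_i^2=1$. Then
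$$\sum_i\langle g\chi_i,Q(g\chi_i)\rangle=\langle g,Hg\rangle+\mathbb E\big[(1-G(X,X'))g(X)g(X')\big]+\mathbb E\big[W(X,Y)G(X,Y)g(X)g(Y)\big].$$
Using $2|g(x)g(y)|\le g(x)^2+g(y)^2$, the last two terms sum to at most $(\operatorname{blur}(G)+m_2\Lambda\operatorname{overlap}(G))\|g\|^2$. Step 1 now gives
$$H\succeq-\eta,\qquad\eta=(1+6m_2)\theta. \tag{12}$$

**Step 3: The spectrum is flat.** For a unit vector $\xi$ and $g=\xi\cdot u$, we have $\langle g,Wg\rangle=-\langle g,Hg\rangle\le\eta\|g\|^2$. By (2) and (4), at every knot,
$$(\xi\cdot M_1)^2+|M_2\xi|^2\le C\,\xi^\top\Sigma\xi/r .$$
Since $M_2\succeq e^{-sR^2}\Sigma$, the left side is at least $c(\xi^\top\Sigma\xi)^2$. Therefore
$$\|\Sigma\|_{\rm op}\le C/r,\qquad|M_1|\le C/r. \tag{13}$$
Lemma 3 gives $\operatorname{tr}\Sigma\ge c$. Hence $\operatorname{PR}(u)\ge\operatorname{tr}\Sigma/\|\Sigma\|_{\rm op}\ge cr$.

**Step 4: The potential is almost radial.** For $|z|\le R$, Taylor-expand $e^{t^2z\cdot u}$. The remainders are $O(z^\top\Sigma z)$, so (13) gives
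$$\mathbb Ee_t(z-u)=e_t(z)M_0+O(1/r),\qquad \mathbb E[e_t(z-u)\,z\cdot u]=O(1/r).$$
Let $b$ be the function of Lemma 1 for the random variable $\rho(X)$. By (2), uniformly on $\mathcal X$,
$$q=\Lambda b(\rho)+O(\theta),\qquad u\cdot Wu=O(\theta). \tag{14}$$

Let $y_0=\sup\{y\in[0,R^2]:b(y)\le0\}$, with $y_0=0$ if this set is empty. By Lemma 1, $(y-y_0)b(y)\ge0$ on $[0,R^2]$. Put $\rho_1=\max(y_0,\rho_-/2)$. We claim that
$$q\ge-C\theta\ \text{ on }\{\rho>\rho_1\},\qquad q\le C\theta\ \text{ on }\{\rho\le\rho_1\}. \tag{15}$$
Both bounds follow from (14), except the second when $y_0<\rho_-/2$.

In that case, note that $\mathbb E[\rho q]=-\langle u,(L+W)u\rangle\le0$, and that $\mathbb Eq=\langle1,H1\rangle\ge-\eta$. Hence $\Lambda\mathbb E[(\rho-y_0)b(\rho)]\le C\theta$. The integrand is nonnegative, so Lemma 3 yields some $y\in[\rho_-,R^2]$ with $\Lambda b(y)\le C\theta$. By Lemma 1, $\Lambda b\le C\theta$ on $[0,y]$. This proves (15).

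**Step 5: The norm controls the potential.** Let $\Phi=\max(1,|u|/\sqrt{\rho_1})$, so $1\le\Phi\le C$.

Where $\rho\le\rho_1$, the function $\Phi$ is minimal. There $L\Phi\le0$, and so $H\Phi\le q$.

Where $\rho>\rho_1$, use $T|u|\ge(u/|u|)\cdot Tu$ and $Lu=-qu-Wu$ to get
$$H\Phi\le\frac{u\cdot Lu+q|u|^2}{|u|\sqrt{\rho_1}}=-\frac{u\cdot Wu}{|u|\sqrt{\rho_1}}\le C\theta .$$
Together with (15), the two cases give $H\Phi\le C\theta-q_-$ everywhere.

Let $\Gamma=(H+2\eta)^{-1}$. By (12), $\|\Gamma\|_{\rm op}\le1/\eta$. The off-diagonal entries of $H$ are nonpositive, so $\Gamma=\int_0^\infty e^{-y(H+2\eta)}dy$ has nonnegative entries. Thus, pointwise,
$$0\le\Gamma q_-\le\Gamma(C\theta+2\eta\Phi)-\Phi\le C\theta\,\Gamma1 .$$
Also $\Gamma q=\Gamma H1=1-2\eta\Gamma1$. Since $|q|=q+2q_-$, we conclude that
$$\big\|\Gamma|q|\big\|\le C. \tag{16}$$

**Step 6: Counting.** Let $\Pi$ be the projection onto the $v_j$ with $\ell_j\le2\tau_u$. We bound the Hilbert–Schmidt norm of $\Pi\Gamma$ from both sides.

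The quadratic form of $H$ is nonpositive on the read-outs. So $H$ has at least $\operatorname{rank}u$ orthonormal eigenvectors $h$ with eigenvalues in $[-\eta,0]$. By (9), each satisfies $\langle h,Lh\rangle\le\tau_u$, hence $\|\Pi h\|^2\ge1/2$. Therefore
$$\|\Pi\Gamma\|_{\rm HS}^2\ge\operatorname{rank}u/(8\eta^2).$$

For the upper bound, let $\Gamma_0=(L+2\eta)^{-1}$ and $p_x=\mathbf 1_x/\mu(x)$. Put
$$\Xi=\max_x\|\Pi\Gamma_0p_x\|^2=\max_x\sum_{\ell_j\le2\tau_u}\frac{v_j(x)^2}{(\ell_j+2\eta)^2}.$$
By the triangle inequality, $\|\Pi\Gamma_0g\|\le\sqrt\Xi\,\mathbb E|g|$ for every $g$. Now use the identity $\Gamma=\Gamma_0(I-q\Gamma)$. Since $\Gamma p_x\ge0$ and $\Gamma$ is self-adjoint,
$$\|\Pi\Gamma p_x\|\le\sqrt\Xi\,\big(1+\langle|q|,\Gamma p_x\rangle\big)=\sqrt\Xi\,\big(1+(\Gamma|q|)(x)\big).$$
The functions $\sqrt{\mu(x)}\,p_x$ form an orthonormal basis, so (16) gives $\|\Pi\Gamma\|_{\rm HS}^2\le C\Xi$. Hence $\operatorname{rank}u\le C\eta^2\Xi$, which implies the stated bound. $\square$

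### B.4 Proof of Theorem 4

Consider any $u$ with $F(u)\le\Lambda S_0+C\theta$. Such maps exist by B.2. By (6), $2\mathbb EP_K(u)+D(u)\le C/r$.

Lemma 2 gives $P_K\ge-C/(NK)$ everywhere, and $P_K(z)\ge c/N$ for $|z|\ge2$. Since $K\ge r$ and $D\ge0$,
$$D(u)\le C/r,\qquad\mu\{|u|>2\}\le CN/r .$$
Let $\tilde u$ be the projection of $u$ onto the ball of radius 2. Put $\varepsilon=\mathbb E\min(1,|u-\tilde u|)$, so $\varepsilon\le CN/r$. We compare the three parts of $F$ at $u$ and $\tilde u$.

- The projection is 1-Lipschitz, so $\langle\tilde u,L\tilde u\rangle\le\langle u,Lu\rangle$.
- For $2\le|z|\le3$, the radial derivative of $P_K$ is $2|z|P'(|z|^2)+O(1/(NK))\ge c/N$. For $|z|\ge3$, $P_K(z)$ exceeds its value at radius 2 by at least $P(9)-P(4)-C/(NK)\ge c/N$. Thus $\mathbb EP_K(\tilde u)\le\mathbb EP_K(u)-c\varepsilon/N$.
- Since $K\,\mathbb E_a(a\cdot z)^2=|z|^2$, Minkowski's inequality gives $(\mathbb E_a|\varphi_{\tilde u}-\varphi_u|^2)^{1/2}\le C\varepsilon$. Thus $D(\tilde u)\le D(u)+C\varepsilon r^{-1/2}+C\varepsilon^2$.

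Adding these estimates,
$$F(\tilde u)-F(u)\le\Lambda\varepsilon\big(-c/N+Cr^{-1/2}+CN/r\big).$$
For $r\ge CN^2$ this is negative unless $\varepsilon=0$. So the minimum over the compact set $\{\max|u|\le2\}$ is global, and every global minimizer lies in that set. Finally, $S(u)\le S_0+C/r\le C/N^2$, which also gives the bound on $\tau_u$. $\square$

### B.5 Proof of Theorem 5

We construct an invariant candidate of low rank, then show that every global minimizer has the same Gram kernel. Put $\varepsilon=r^{-1/2}$.

**Step 1: The candidate.** Keep $K$ fixed in the radial function $k_t$. Formula (3) then defines $F$ for maps into any Euclidean space, as a function of the Gram kernel. The bounds (2) and (7) remain valid.

Let $G^\circ(x,y)=u^\circ(x)\cdot u^\circ(y)$ minimize $F$ over invariant positive semidefinite kernels whose constant diagonal $\rho^\circ$ is at most 4. Averaging the optimal soft partition over the group gives an invariant $G$ with no larger blur or overlap. Testing with $\rho_NG$, and using (2) and (10), gives $F(u^\circ)\le\Lambda S_0+C\theta$. By (7) and transitivity, for all $x$,
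$$|\rho^\circ-\rho_N|\le C\varepsilon,\qquad\mathbb EG^\circ(x,Y)^2=\|\Sigma^\circ\|_F^2\le C\varepsilon^2. \tag{17}$$
In particular $\rho^\circ<4$.

The derivative of $F$ at $G^\circ$ in the direction $g\otimes g$ is $\langle g,Q^\circ g\rangle$. It is unchanged when that direction is averaged over the group, so $Q^\circ\succeq0$. Rescaling $G^\circ$ gives $\langle u^\circ,Q^\circ u^\circ\rangle=0$, hence $Q^\circ u^\circ=0$.

The potential $q^\circ$ is constant. Step 2 of B.3 with $g=1$ gives $q^\circ\ge-\eta$. By (2), $W^\circ\succeq-4m_2\Lambda/K$. So every read-out of $u^\circ$ satisfies $\langle g,Lg\rangle\le C\theta\|g\|^2$, and $\operatorname{rank}u^\circ\le n(C\theta)$.

Moreover, $Q^\circ1=\Lambda\nu\int t^2\psi\,\tilde k_t(u^\circ)dw$ is a constant of size at least $c\Lambda$. Hence, for every map $u$,
$$\mathbb Eu^\circ=0,\qquad\langle u,Q^\circ u\rangle\ge c\Lambda|\mathbb Eu|^2. \tag{18}$$

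**Step 2: Comparison.** If $n(C\theta)>K$, the theorem is trivial. Otherwise $u^\circ$ fits in $\mathbb R^K$, so any global minimizer $u$ has $F(u)\le F(u^\circ)$. By Theorems 3 and 4, $|u|\le2$ and $\|\Sigma\|_{\rm op}\le C\varepsilon^2$.

Let $G^u$ be the Gram kernel of $u$, and set
$$Z=(G^u-G^\circ)(X,Y),\qquad\alpha=|u|^2-\rho^\circ,\qquad\beta=\alpha(X)+\alpha(Y).$$
These quantities are bounded. Passing from $u^\circ$ to $u$ changes the squared distance $y^\circ=2\rho^\circ-2G^\circ(X,Y)$ by $\beta-2Z$. Write
$$\mathcal E=\varepsilon\big(\|\alpha\|^2+\mathbb EZ^2+|\mathbb Eu|^2\big),\qquad h(y)=e^{-y}-1+y .$$

As a function of $y=|z|^2$, the kernel $k_t$ has second derivative
$$s^2\tfrac K{K+2}\,\Omega_{K+4}(t\sqrt{Ky})=s^2e^{-sy}+O(1/K).$$
Taylor's formula in the Gram kernel, with integral remainder, therefore gives
$$\frac{F(u)-F(u^\circ)}\Lambda=\frac{\langle u,Q^\circ u\rangle}\Lambda+\int\mathbb E\Big[e^{-sy^\circ}h\big(s(\beta-2Z)\big)-2\nu\psi e^{-s\rho^\circ}h(s\alpha)\Big]dw+O(\mathcal E). \tag{19}$$

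By strong convexity of $h$ on bounded sets,
$$h(s(\beta-2Z))\ge h(s\beta)+2s(e^{-s\beta}-1)Z+cZ^2 .$$
The weight $e^{-sy^\circ}$ is bounded below, and it equals $e^{-2s\rho^\circ}+O(|G^\circ|)$. Replacing it by $e^{-2s\rho^\circ}$ in the first two terms costs $O(\mathbb E[|G^\circ|(\beta^2+|\beta Z|)])$. This is $O(\mathcal E)$ by (17) and Cauchy–Schwarz.

For the second term, let $\zeta=\mathbb E[(e^{-s\alpha}-1)u]$, and define $\zeta^\circ$ likewise with $u^\circ$. Then $|\zeta|\le C\|\Sigma\|_{\rm op}^{1/2}\|\alpha\|\le C\varepsilon\|\alpha\|$, and $|\zeta^\circ|^2\le C\varepsilon\|\alpha\|^2$ by (17). Independence of $X$ and $Y$, with (18), gives
$$\mathbb E[(e^{-s\beta}-1)Z]=|\mathbb Eu+\zeta|^2-|\mathbb Eu|^2-|\zeta^\circ|^2\ge-C\mathcal E .$$
For the first term,
$$\mathbb Eh(s\beta)=(\mathbb Ee^{-s\alpha})^2-1+2s\,\mathbb E\alpha\ge2\,\mathbb Eh(s\alpha).$$

The terms in $h(s\alpha)$ now total $2\mathbb E\int e^{-s\rho^\circ}(e^{-s\rho^\circ}-\nu\psi)h(s\alpha)dw$. Replacing $\rho^\circ$ by $\rho_N$ in the coefficient costs $O(\mathcal E)$. Since $P'(\rho_N)=0$, the result is $2\mathbb EP(\rho_N+\alpha)$. By Lemma 2, this is at least $c\|\alpha\|^2/N$.

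Combining these bounds with (18) and (19),
$$0\ge\frac{F(u)-F(u^\circ)}\Lambda\ge c|\mathbb Eu|^2+c\,\mathbb EZ^2+\frac cN\|\alpha\|^2-C\mathcal E .$$
For $r\ge CN^2$ the last term is absorbed by the others, which forces $Z=0$. So $\operatorname{rank}u=\operatorname{rank}u^\circ\le n(C\theta)$. $\square$

### B.6 Proof of Theorem 6

Put $\theta_d=\Lambda/r_d$, so that $(\theta_d/\sigma^2)^{d/2}=r_d$. The hypotheses give $\sigma^2\le\theta_d\le\Lambda/N\le c$.

**Spectral bound.** For $\sigma^2\le\tau\le1/2$, take $i=\lfloor1/\tau\rfloor$, so that $(1-\tau)^i\ge1/4$ and $i\ge1/(2\tau)$. Since $T^i(x,x)/\mu(x)=\sum_j(1-\ell_j)^iv_j(x)^2$, condition (iii) gives
$$n(\tau)\le\max_x\sum_{\ell_j\le\tau}v_j(x)^2\le C(\tau/\sigma^2)^{d/2}. \tag{20}$$

**Resolution bound.** Let $\varepsilon=r_d^{-1/d}\in[\sigma,1]$ and $\chi_x=(2-\operatorname{dist}(x,\cdot)/\varepsilon)_+$. Define the soft partition $G(x,y)=\langle\chi_x,\chi_y\rangle/(\|\chi_x\|\|\chi_y\|)$.

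By (ii), $\|\chi_x\|^2\ge\varepsilon^d/A$. If $\operatorname{dist}(x,y)\le\sigma$, then $\|\chi_x-\chi_y\|^2\le A(3\varepsilon)^d(\sigma/\varepsilon)^2$, so
$$1-G(x,y)\le2\|\chi_x-\chi_y\|^2/\|\chi_x\|^2\le C\sigma^2/\varepsilon^2=C\theta_d .$$
Also, $G$ vanishes beyond distance $4\varepsilon$, so its overlap is at most $C/r_d$. Hence
$$\theta\le\Lambda/K+C\theta_d,\qquad r\ge c\min(K,r_d).$$

Theorems 3 and 4 now apply with $R=2$. They give existence, and $\operatorname{rank}u\ge\operatorname{PR}(u)\ge c\min(K,r_d)$. If $K<r_d$, all upper bounds in (a)–(c) follow from $\operatorname{rank}u\le K$. So assume $K\ge r_d$, in which case $\theta\le C\theta_d$.

**(a)** By (11) and Theorem 2, $\langle u,Lu\rangle\le C\theta_d$. Apply (8) and (20) with $\tau$ a large constant multiple of $\theta_d$. This gives $\|M_2(t_1)\|_F^2\ge c/r_d$. Since $\Sigma\succeq M_2(t_1)\succeq0$ and $\operatorname{tr}\Sigma\le4$, we get $\operatorname{PR}(u)\le Cr_d$.

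**(b), (c)** For homogeneous data, combine Theorem 5 with (20).

In general, Theorem 4 gives $2\tau_u\le C\Lambda/N\le1/4$. Split the sum in Theorem 3 into the block $\ell_j\le\theta_d$ and the blocks $2^{i-1}\theta_d<\ell_j\le2^i\theta_d$ for $i\ge1$. By (20),
$$\operatorname{rank}u\le Cr_d\sum_{i\ge0:\ 2^i\le Cr_d/N}2^{i(d/2-2)} .$$
The sum is bounded for $d<4$. It is $O(\log(r_d/N))$ for $d=4$, and $O((r_d/N)^{d/2-2})$ for $d>4$.

**(d)** Apply Theorem 2 with $\tau=\theta_d$, using $n(\theta_d)\le Cr_d$ and $K\ge Cr_d$. $\square$
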